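\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bfemph}[1]{\textbf{\textit{#1}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Classification of the oscillatory kernels that compress\\ as quantized tensor trains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrete Fourier transform (DFT) of length $N=2^n$ is a low-rank matrix product operator when its input and output bits are listed in opposite orders. We determine which kernels $e^{2\pi iN\Phi}$ have such a compression, where $\Phi$ is a fixed real $C^4$ phase on $[0,1]^D$, sampled at $N$ equispaced points per axis. We allow every ordering of the bits and every tree tensor network. At relative Frobenius error $1/n$, the bond dimension is bounded by a polynomial in $n$ if and only if $\Phi$ is a quadratic polynomial with rational Hessian. For these phases a single folded ordering gives bond dimension $O(\log^D n)$. A non-quadratic phase requires $\Omega(N^{1/21})$. A quadratic phase with an irrational Hessian entry requires $2^{\Omega(\sqrt n)}$ for infinitely many $n$, and $2^{\Omega(n/\sqrt{\log n})}$ for all large $n$ if that entry is not a Liouville number. Examples show that the first of these two exponents is optimal to within a factor $\sqrt{\log n}$ and the second to within a constant. The same method shows that, in binary digits and at the same accuracy, the DFT of almost every $n$-bit length requires bond dimension $2^{\Omega(n/\sqrt{\log n})}$.
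\end{abstract}

\section{Introduction}

Quantized tensor trains (QTT) \cite{Khoromskij,Oseledets} represent a function on a grid of $N=2^n$ points as a matrix product state in the binary digits of the grid index. A linear transform can be applied cheaply in this format if its kernel is a matrix product operator (MPO) of small bond dimension. The discrete Fourier transform (DFT) is the outstanding example. It has large ranks when input and output digits of equal significance share a site \cite{DKS}, but Chen, Stoudenmire and White \cite{CSW} proved that its Schmidt coefficients decay rapidly once the output digits are reversed. Chen and Lindsey \cite{CL} then wrote down the MPO explicitly by Chebyshev interpolation. Haubenwallner and Heller \cite{HH} give a construction for mixed-radix digits.

In classical numerical analysis the DFT is one member of a large family. Oscillatory kernels $e^{2\pi iN\Phi(x,y)}$ with analytic phase have the complementary low-rank property, and butterfly algorithms apply them in nearly linear time \cite{CDY,Butterfly}. The family includes chirp and fractional Fourier transforms, Fourier integral operators, and high-frequency scattering kernels. Chen and Lindsey observed that the MPO structure of the DFT is stronger than the complementary low-rank property \cite[Section~3.1]{CL}. This leaves a basic question about the reach of QTT methods: which other members of the family have the stronger property?

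The history of the DFT shows why the question is delicate. A kernel that looks incompressible in one ordering of the digits may have very small rank in another, so a convincing negative answer must cover all orderings. Bounds of this kind are known for other objects, such as binary decision diagrams for multiplication \cite{Bryant} and tree networks for graph states \cite{VDVB}. We are not aware of any for oscillatory kernels with a general phase.

In this paper we answer the question for every fixed real $C^4$ phase in any number of variables, on the uniform binary grid with $N$ points per axis. At relative Frobenius error $1/n$, some tree tensor network has bond dimension polynomial in $n$ if and only if the phase is quadratic with rational Hessian. The compressible kernels are thus those of the rational linear canonical transforms and their degenerate forms. They can all be compressed in one ordering, which is the same for the input and the output. For all other phases we prove superpolynomial lower bounds. The hardest case is a quadratic phase with an irrational coefficient, such as the kernel $e^{iNxy}$. There the optimal ordering depends on the arithmetic of the coefficient, and reordering can lower the exponent by an unbounded factor. We treat this case by using strong subadditivity of quantum entropy to build a martingale. For irrational coefficients that are not Liouville numbers, the resulting exponent $n/\sqrt{\log n}$ is best possible.

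The paper is arranged as follows. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:class} states the classification. Section~\ref{sec:folded} proves the upper bound by adapting the interpolation argument of \cite{CL}. Sections~\ref{sec:nonquad} and~\ref{sec:irr} prove the lower bounds, and Section~\ref{sec:sharp} gives the examples that show their sharpness. Section~\ref{sec:length} applies the method to the DFT of arbitrary length.

\section{Preliminaries}
\label{sec:prelim}

We write $e(\theta)=e^{2\pi i\theta}$, and $\|\theta\|$ is the distance from $\theta$ to the nearest integer. Logarithms are to base two. The letters $c$ and $C$ denote positive constants that may change from line to line.

For a real phase $\Phi\in C^4([0,1]^D)$ and $N=2^n$, the \bfemph{oscillatory tensor} is
\[
T_n(s)=e\big(N\Phi(s/N)\big),\qquad s\in\{0,\ldots,N-1\}^D.
\]
We regard it as a function of $Dn$ bits, where bit $(\mu,i)$ is the coefficient of $2^i$ in $s_\mu$. The DFT is the case $D=2$, $\Phi(x,y)=-xy$. A phase is \bfemph{quadratic} if it is a polynomial of degree at most two.

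A \bfemph{layout} is a tree whose leaves are the bits and whose other vertices have degree three. Each edge defines a \bfemph{cut} of the bits into two sets, and hence an \bfemph{unfolding matrix} of any tensor. The \bfemph{optimal bond dimension} $r_n(\Phi,\ve)$ is the least $r$ for which there are a layout and a tensor $\tilde T$ such that
\[
\|T_n-\tilde T\|_F\le\ve\|T_n\|_F
\]
and the unfolding of $\tilde T$ across every cut of the layout has rank at most $r$. Tensor trains, MPOs and hierarchical Tucker tensors of bond dimension $r\ge2$, in any order of the bits, all satisfy this rank condition. Fixing the values of some bits preserves it for the layout induced on the remaining bits.

In the other direction we use \cite[Theorem~2.2]{Oseledets}. Suppose that the bits are linearly ordered and each successive unfolding has a rank-$r$ approximation of relative Frobenius error $\delta\ge0$. Then there is a tensor train of bond dimension $r$ with relative error at most $\sqrt{Dn}\,\delta$.

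The \bfemph{Schmidt weights} of a nonzero matrix $M$ with singular values $\sigma_j$ are $p_j=\sigma_j^2/\|M\|_F^2$. Its \bfemph{purity} is $P(M)=\sum p_j^2$, and its \bfemph{entropy} is $-\sum p_j\log p_j$, which is at least $-\log P(M)$. If all entries have modulus one, then
\begin{equation}
\label{eq:purity}
P(M)=\E\,M(x,y)\overline{M(x',y)}\,\overline{M(x,y')}M(x',y'),
\end{equation}
where the four indices are independent and uniform. The following facts are standard.

\begin{lem}
\label{lem:basic}
\begin{enumerate}
\item[(a)] Given a probability distribution on the leaves of a layout with all atoms at most $2/3$, some cut has mass at least $1/3$ on each side.
\item[(b)] If $\operatorname{rank}\tilde M\le r$, then $\|M-\tilde M\|_F^2\ge\big(1-\sqrt{rP(M)}\big)\|M\|_F^2$.
\item[(c)] If $\operatorname{rank}\tilde M\le r$, $\|M-\tilde M\|_F\le\ve\|M\|_F$, and $M$ has at most $2^m$ rows, then the entropy of $M$ is at most $\log r+\ve^2m+1$.
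\end{enumerate}
\end{lem}

\begin{proof}
If (a) fails, direct each edge toward its side of mass greater than $2/3$. Some vertex is a sink. It cannot be a leaf, so it has three branches, each of mass less than $1/3$, which is impossible.

By the Eckart--Young theorem, the squared relative error is at least the total Schmidt weight outside the largest $r$. The largest $r$ weights sum to at most $\sqrt{rP(M)}$, which gives (b). In (c) the remaining weights sum to at most $\ve^2$, and the bound follows by splitting the entropy over the two groups.
\end{proof}

Finally, an irrational number $\beta$ is \bfemph{Diophantine} if it is not a Liouville number, that is, if $\|q\beta\|\ge cq^{-\gamma}$ for some $c,\gamma>0$ and all integers $q\ge1$. Almost every real number is Diophantine, as are all algebraic irrationals, $\pi$ and $1/\pi$ \cite{Mahler}. The property is unchanged by multiplication by a nonzero rational.

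\section{Classification}
\label{sec:class}

The following theorem is the main result. Its constants may depend on $\Phi$.

\begin{thm}
\label{thm:main}
Let $\Phi\in C^4([0,1]^D)$ be real, and put $r_n=r_n(\Phi,1/n)$.
\begin{enumerate}
\item[(i)] If $\Phi$ is quadratic with rational Hessian, then $r_n(\Phi,\ve)=O(\log^D(n/\ve))$ for $0<\ve\le1/2$. This bound is achieved by a tensor train in an ordering that does not depend on $\Phi$.
\item[(ii)] If $\Phi$ is quadratic and some Hessian entry is irrational, then $r_n\ge2^{c\sqrt n}$ for infinitely many $n$.
\item[(iii)] If $\Phi$ is quadratic and some Hessian entry is a Diophantine irrational, then $r_n\ge2^{cn/\sqrt{\log n}}$ for all large $n$.
\item[(iv)] If $\Phi$ is not quadratic, then there is $\ve_0>0$ such that $r_n(\Phi,\ve_0)\ge cN^{1/21}$ for all large $n$.
\end{enumerate}
In particular, $r_n$ is bounded by a polynomial in $n$ if and only if $\Phi$ is quadratic with rational Hessian.
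\end{thm}

\begin{rem}
The criterion is the same for $a(s/N)T_n(s)$ if the amplitude $a$ is Lipschitz and nowhere zero. Both $a$ and $1/a$ lie within $O(1/n)$ of functions that are constant on dyadic cubes of side about $1/n$, and such functions have rank $O(n^D)$ across every cut. Multiplying by them converts one approximation problem into the other. The proofs below are insensitive to a constant factor in the error $1/n$.
\end{rem}

\subsection{Connection to butterfly algorithms}

Consider the phases $xy$, $\sqrt2\,xy$ and $\sqrt{1+(x-y)^2}$. The last describes Helmholtz scattering between two parallel segments. All three kernels have the complementary low-rank property \cite{CDY}, but they fall under parts (i), (iii) and (iv), respectively. The gap between the two notions of compressibility noted in \cite{CL} is therefore very large, and no choice of ordering or tree closes it.

For operators acting along one axis of an array, the obstruction is not limited to algorithms that form an MPO. The array $\delta_{s,t}$ has rank at most two when the bits of $s$ and $t$ are interleaved. Applying the operator with kernel $T_n$ along its first axis produces $T_n$ itself. Outside case (i), the operator thus sends an input of rank two to an output that no layout compresses.

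\section{Rank bound in the folded ordering}
\label{sec:folded}

In the DFT, a bit of significance $2^i$ interacts mainly with bits of significance near $2^{n-i}$. Reversing the output brings such bits together. In a chirp $e(s^2/N)$ both bits belong to the same variable, which suggests folding each variable onto itself, as is commonly done for periodic spin chains.

Give bit $(\mu,i)$ the \bfemph{level} $\min(i,n-1-i)$. The \bfemph{folded ordering} lists the bits by increasing level. Consider the cut whose left side consists of the levels below $g$, and write
\[
s=s_{\rm lo}+2^gs_{\rm mid}+2^{n-g}s_{\rm hi},
\]
where the entries of $s_{\rm lo}$ and $s_{\rm hi}$ lie in $[0,2^g)$ and those of $s_{\rm mid}$ lie in $[0,2^{n-2g})$. The right side of the cut is $s_{\rm mid}$. If $\Phi$ is quadratic with Hessian $H$, then up to unimodular row and column factors the unfolding of $T_n$ is
\begin{equation}
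\label{eq:cross}
e(x^\top Hy)\;e(s_{\rm hi}^\top Hs_{\rm mid}),\qquad x=\frac{s_{\rm lo}}{2^g},\quad y=\frac{s_{\rm mid}}{2^{n-2g}}.
\end{equation}
Here $x,y\in[0,1]^D$, so the first factor can be interpolated as in \cite[Section~3]{CL}. The second factor is where the arithmetic of $H$ enters.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $qH$ be an integer matrix. The second factor of \eqref{eq:cross} depends on $s_{\rm hi}$ only modulo $q$, so it has rank at most $q^D$.

The first factor is $\prod_\mu e(x_\mu(Hy)_\mu)$. Let $b$ be the largest absolute row sum of $H$. Interpolate each factor in $x_\mu$ on $K+1$ Chebyshev--Lobatto points. By \cite[Theorem~8.2]{Trefethen}, applied on the Bernstein ellipse with parameter $2$, each factor has error at most $4e^{\pi b}2^{-K}$. For $K=O(\log(1/\delta))$ we obtain an approximation of \eqref{eq:cross} with rank at most $(q(K+1))^D$ and entrywise error at most $\delta$.

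A cut inside a level differs from a cut between levels by at most $2D$ bits, which multiplies the rank by at most $4^D$. Take $\delta=\ve/\sqrt{Dn}$ and apply the result of \cite{Oseledets} quoted in Section~\ref{sec:prelim}.
\end{proof}

\begin{rem}
For a single variable, the right side of every folded cut is a contiguous block of digits. A QTT of bond dimension $r$ therefore has bond dimension at most $r^2$ in the folded ordering. Ordinary QTT data, rational chirps and the DFT are thus compressible in one format, with no bit reversal between input and output.
\end{rem}

\section{Lower bound for non-quadratic phases}
\label{sec:nonquad}

On a small patch, a smooth phase is close to a quadratic one. If the Hessian varies from patch to patch, then a fixed cut cannot suit more than a few of the patches. We make this precise by averaging the purity over the position of the patch.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
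Some derivative $\partial_\mu\partial_\nu\partial_\kappa\Phi$, with indices not necessarily distinct, has constant sign and is bounded away from zero on a closed dyadic cube $Q$ of side $2^{-b}$. Put
\[
k=\lfloor2n/3\rfloor-b',\qquad\ell=\lfloor n/7\rfloor,\qquad W=\{k-\ell,\ldots,k-1\},
\]
where the constant $b'$ is chosen below and $n$ is large.

Fix a layout. By Lemma~\ref{lem:basic}(a), some cut has at least $\ell/3$ of the bits $(\mu,i)$, $i\in W$, on each side. One side of it contains at least $\ell/2$ of the bits $(\nu,i)$, $i\in W$. Call the set of these bits $B$, and let $A$ be the set of bits $(\mu,i)$, $i\in W$, on the other side.

Fix the top $b$ bits of each variable so that $s/N\in Q$, and choose all other bits outside $A\cup B$ uniformly at random. Let $z\in\Z^D$ be the contribution of the bits outside $A\cup B$. The remaining tensor is the matrix
\[
M_z(x,y)=e\Big(N\Phi\Big(\frac{z+x\mathbf e_\mu+y\mathbf e_\nu}{N}\Big)\Big),
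\]
where $x$ and $y$ are the integers formed by the bits in $A$ and $B$. By \eqref{eq:purity}, $P(M_z)$ is the mean over $x,x',y,y'$ of $e(\Psi(z))$, where
\[
\Psi(z)=\frac1N\int_{x'}^x\!\int_{y'}^y(\partial_\mu\partial_\nu\Phi)\Big(\frac{z+\xi\mathbf e_\mu+\eta\mathbf e_\nu}{N}\Big)\,d\eta\,d\xi .
\]
The event that $x=x'$ or $y=y'$ has probability at most $2\cdot2^{-\ell/3}=O(N^{-1/21})$.

Fix $x\ne x'$ and $y\ne y'$, and average only over the bits $(\kappa,i)$ with $k\le i<n-b$. Then $z=z_0+2^kt\,\mathbf e_\kappa$ with $0\le t<R=2^{n-b-k}$. Put
\[
g(t)=\Psi(z_0+2^kt\,\mathbf e_\kappa),\qquad\delta=\frac{2^k|x-x'|\,|y-y'|}{N^2}\le2^{-3b'}.
\]
On $[0,R-1]$ the derivative $g'$ has constant sign, $c\delta\le|g'|\le C\delta$, and $|g''|\le C\delta/R$. Choose $b'$ so that $|g'|\le1/2$. We use the Kusmin--Landau summation by parts. With $\Delta_t=g(t+1)-g(t)$,
\[
e(g(t))=\frac{e(g(t+1))-e(g(t))}{e(\Delta_t)-1}.
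\]
The weights $1/(e(\Delta_t)-1)$ have size $O(1/\delta)$, and their successive differences are $O(1/(R\delta))$. Hence
\[
\Big|\frac1R\sum_{t<R}e(g(t))\Big|\le\frac C{R\delta}\le\frac{CN}{|x-x'|\,|y-y'|}\le C\,2^{n-2(k-\ell)}=O(N^{-1/21}).
\]
It follows that $\E_zP(M_z)\le CN^{-1/21}$.

Now let $\tilde T$ have rank at most $r$ across the chosen cut. Apply Lemma~\ref{lem:basic}(b) for each $z$ and use concavity of the square root:
\[
\|T_n-\tilde T\|_F^2\ge2^{-bD}\Big(1-\sqrt{CrN^{-1/21}}\Big)\|T_n\|_F^2 .
\]
The claim follows with $\ve_0^2=2^{-bD-1}$.
\end{proof}

\section{Lower bound for irrational Hessians}
\label{sec:irr}

For a quadratic phase there is no varying Hessian to average over. We must handle one given coefficient and an arbitrary cut. Continued fractions bound the entropy of a cut between two adjacent blocks of digits, but a general cut need not contain any long blocks. The main work is to pass from these special cuts to all balanced cuts.

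Throughout this section $1/4\le|\beta|\le1/2$. For integers $\ell,m\ge1$, define
\[
q_\beta(\ell)=\min\{q\ge1:\|q\beta\|<2^{-\ell}\},\qquad h_\beta(\ell)=\log(2q_\beta(\ell)),
\]
\[
\Gamma_\beta(m)=\Bigg(\sum_{j\ge0:\ 2^j\le m}\Big(\frac{2^j}{h_\beta(2^j)}\Big)^2\Bigg)^{1/2}.
\]
The function $h_\beta$ is nondecreasing, and $1\le h_\beta(\ell)\le\ell+1$ by Dirichlet's theorem.

\begin{prop}
\label{prop:key}
Let $m\ge32$, and let $T=e(\Theta)$, where $\Theta$ is a real polynomial of degree at most two in a set of bits. Suppose that there are $2m$ distinct bits $u_0,\ldots,u_{m-1},v_0,\ldots,v_{m-1}$ such that the coefficient of $u_iv_k$ in $\Theta$ is $\beta2^{i-k}$ for all $i,k$. If $\|T-\tilde T\|_F\le\ve\|T\|_F$ and $\tilde T$ has rank at most $r$ across every cut of some layout, then
\[
\log r\ge\frac{cm}{\Gamma_\beta(m)}-\ve^2m-1,
\]
where $c>0$ is an absolute constant.
\end{prop}

All constants in the proof of this proposition are absolute.

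\subsection{Entropy of a cut}

For finite sets $A,B\subset\Z$, let $E(A,B)$ be the entropy of the matrix
\[
M_{A,B}(u,v)=e\Big(\beta\sum_{i\in A,\,k\in B}2^{i-k}u_iv_k\Big),\qquad u\in\{0,1\}^A,\ v\in\{0,1\}^B .
\]
This is the entanglement of a weighted graph state \cite{DHHLB}. It equals the von Neumann entropy of the uniform mixture, over $u$, of the product states
\begin{equation}
\label{eq:product}
\bigotimes_{k\in B}\frac{|0\rangle+e(\beta2^{-k}x)|1\rangle}{\sqrt2},\qquad x=\sum_{i\in A}2^iu_i .
\end{equation}
Adding an element to $A$ replaces this mixed state by an average of two unitarily equivalent copies. So $E$ is nondecreasing in $A$ by concavity of entropy, and likewise in $B$. It is also unchanged when $A$ and $B$ are translated together.

\begin{lem}
\label{lem:super}
If $A_1\cap A_2=B_1\cap B_2=\emptyset$, then
\[
E(A_1\cup A_2,B_1\cup B_2)\ge E(A_1,B_1)+E(A_2,B_2)-E(A_1,B_2).
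\]
If $\min B-\max A\ge g\ge1$, then $E(A,B)\le4\pi2^{-g}$.
\end{lem}

\begin{proof}
Let $U_1,U_2$ be the uniform classical bits indexed by $A_1,A_2$, and let $V_1,V_2$ be the qubits of \eqref{eq:product} indexed by $B_1,B_2$. Given $U_1$ and $U_2$, the qubits are in a pure product state. By the chain rule and data processing for mutual information,
\[
E(A_1\cup A_2,B_1\cup B_2)=I(U_1U_2:V_1V_2)\ge I(U_2:V_2)+I(U_1:V_1\mid U_2).
\]
A fixed value of $U_2$ acts on the qubits by diagonal unitaries. The second term is therefore $E(A_1,B_1)$, and the first is $E(A_1\cup A_2,B_2)-E(A_1,B_2)$. Monotonicity gives the first claim.

For the second, let $k=\max A+j$ with $j\ge g$. Then $|\beta2^{-k}x|\le2^{-j}$, so qubit $k$ is found in the state $|-\rangle$ with probability $p\le\pi^24^{-j}$. Its entropy is at most the binary entropy of $p$, which is at most $2\sqrt p\le2\pi2^{-j}$. Sum over $j$ using subadditivity.
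\end{proof}

Call the pair $(u_i,v_i)$ \bfemph{site} $i$. For an interval $J\subset\Z$, regard $M_{J,J}$, normalized, as a pure state of the $2|J|$ qubits at the sites in $J$. Let $Z$ be a set of qubits, consisting of the $u_i$ with $i\in Z^u$ and the $v_i$ with $i\in Z^v$. Write $S_J(Z)$ for the entropy, in this state, of the qubits of $Z$ that lie in $J$. Up to unimodular row and column factors, the corresponding unfolding is a Kronecker product of two matrices, so
\begin{equation}
\label{eq:S}
S_J(Z)=E(J\cap Z^u,\,J\setminus Z^v)+E(J\setminus Z^u,\,J\cap Z^v).
\end{equation}
In particular $S_J(Z)$ is nondecreasing in $J$. For a set $X$ of sites, $S_J(X)$ refers to the case $Z^u=Z^v=X$.

The pairs $(u_i,v_i)$ and $(u_i,v_{i+1})$ form a path through all the qubits of $J$. Their coefficients $\beta$ and $\beta/2$ have modulus between $1/8$ and $1/2$. By monotonicity there is thus an absolute constant $c_0>0$ such that
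\begin{equation}
\label{eq:c0}
S_J(Z)\ge c_0\quad\text{whenever $Z$ contains some but not all of the qubits of $J$.}
\end{equation}

\begin{lem}
\label{lem:pack}
If $J_1,J_2,\ldots$ are disjoint subintervals of an interval $I$, then $\sum_aS_{J_a}(Z)\le C\,S_I(Z)$.
\end{lem}

\begin{proof}
Discard the intervals of entropy zero and number the rest from left to right. Fix an integer $g\ge1$ with $8\pi2^{-g}\le c_0/2$, and divide the intervals into $g$ classes according to their number modulo $g$. Intervals in the same class are at distance at least $g$.

Add the intervals of one class from left to right, and apply Lemma~\ref{lem:super} to each term of \eqref{eq:S}, with $A_1,B_1$ taken from the intervals already added. Each new interval $J_a$ increases the sum of the two terms by at least $S_{J_a}(Z)-c_0/2$, which is at least $S_{J_a}(Z)/2$ by \eqref{eq:c0}. By monotonicity, the class contributes at most $2S_I(Z)$.
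\end{proof}

\subsection{Smoothing by the entropy profile}

The entropies of the special cuts can themselves be used as an averaging kernel. For $j\ge0$, define
\[
F_j(t)=S_{[0,2^{j+2})}\big([0,t)\big),\qquad0\le t\le2^{j+2}.
\]
This function vanishes at both endpoints. Normalize it to a probability distribution $w_j=F_j/\sum_tF_j(t)$, and put
\[
(G_jf)(a)=\sum_tw_j(t)f(a+t).
\]
The next lemma says that a set of low entropy has a slowly varying average.

\begin{lem}
\label{lem:grad}
For every set $X$ of sites and every $a\in\Z$,
\[
\big|G_j\one_X(a)-G_j\one_X(a-1)\big|\le\frac{C\,S_{[a,a+2^{j+2})}(X)}{2^jh_\beta(2^j)} .
\]
\end{lem}

\begin{proof}
By translation take $a=0$, and put $\ell=2^j$ and $J=[0,4\ell)$. Write $S(t\mid Y)$ for the conditional entropy of site $t$ given the sites in $Y$, in the state on $J$. The chain rule and strong subadditivity \cite{LiebRuskai} give
\[
S_J(X)=\sum_{t\in X\cap J}S\big(t\mid X\cap[0,t)\big)\ge\sum_{t\in X\cap J}S\big(t\mid[0,t)\big)=\sum_{t\in X\cap J}\big(F_j(t+1)-F_j(t)\big).
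\]
This is Edmonds' greedy inequality for submodular functions \cite{Edmonds}. The complement of $X$ has the same entropy, because the state is pure, and it gives the negative of the last sum. So that sum has absolute value at most $S_J(X)$. After division by $\sum_tF_j(t)$ it equals $G_j\one_X(-1)-G_j\one_X(0)$.

It remains to show that $\sum_tF_j(t)\ge c\,\ell\,h_\beta(\ell)$. For $\ell\le t\le3\ell$, equation \eqref{eq:S} gives
\[
F_j(t)\ge E\big([t,t+\ell),[t-\ell,t)\big),
\]
which is the entropy of the matrix $e(2\beta xy)$ with $0\le x,y<2^\ell$. Suppose that $q=q_\beta(\ell)\ge2$, and restrict to $x<2^d$ with $d=\lfloor\log q\rfloor-1$. By the definition of $q$, the points $2\beta x$ are then $2^{-\ell}$-separated modulo one. Since $|\E_ye(\theta y)|\le(2^{\ell+1}\|\theta\|)^{-1}$, formula \eqref{eq:purity} bounds the purity by
\[
2^{-d}\Big(1+2\sum_{k\ge1}\frac1{(2k)^2}\Big)\le2^{1-d}.
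\]
Thus $F_j(t)\ge\log q-3$, a bound that is trivial when $q=1$. Also $F_j(t)\ge c_0$ by \eqref{eq:c0}. Together these give $F_j(t)\ge c\,h_\beta(\ell)$ for $\ell\le t\le3\ell$.
\end{proof}

\subsection{A martingale across scales}

Successive averaging takes $\one_X$ from the values $0$ and $1$ to its mean. Lemma~\ref{lem:grad} bounds the change at each scale by a local entropy. We arrange these changes as martingale differences, so that they add in squares.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $I=[0,m)$, and choose $p\ge0$ with $2^{p+5}\le m<2^{p+6}$. Take independent random integers $t_j\sim w_j$ for $0\le j\le p$, and $t_{p+1}$ uniform on $[0,2^{p+3})$. Then $0\le t_j<2^{j+2}$ for every $j$. Put
\[
a_j=t_j+\cdots+t_{p+1},\qquad a_{p+2}=0,\qquad z=a_0 .
\]
The site $z$ lies in $[0,2^{p+4})$, and each of its values has probability at most $2^{-(p+3)}\le8/m$.

Give the leaf $u_i$ the mass $\P(z=i)$, and choose a cut by Lemma~\ref{lem:basic}(a). Let $Z$ be the set of the bits $u_i,v_i$ on one side of it, and put $X=Z^u$. Then
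\begin{equation}
\label{eq:bal}
1/3\le\P(z\in X)\le2/3 .
\end{equation}
By \eqref{eq:c0} and Lemma~\ref{lem:pack}, applied to single sites, $Z^u$ and $Z^v$ differ at no more than $CS_I(Z)$ sites. Moving one qubit changes an entropy by at most one, so
\begin{equation}
\label{eq:XZ}
S_I(X)\le C\,S_I(Z).
\end{equation}

Define
\[
Y_j=\E[\one_X(z)\mid t_j,\ldots,t_{p+1}],\qquad0\le j\le p+2 .
\]
As $j$ decreases, this is a martingale from $Y_{p+2}=\P(z\in X)$ to $Y_0=\one_X(z)$. For $0\le j\le p+1$, put
\[
J_j=[a_{j+1},\,a_{j+1}+2^{j+3}).
\]
This interval lies in $I$, contains $z$, and depends only on $t_{j+1},\ldots,t_{p+1}$. We claim that
\begin{equation}
\label{eq:inc}
|Y_j-Y_{j+1}|\le\frac{C\,S_{J_j}(X)}{h_\beta(\ell_j)},\qquad\ell_j=\max(1,2^{j-1}).
\end{equation}
For $j=0$ the difference vanishes unless $\one_X$ is nonconstant on $J_0$, and then \eqref{eq:c0} and $h_\beta(1)\le2$ give the claim. For $j\ge1$ we have $Y_j=\psi(a_j)$ with $\psi=G_0\cdots G_{j-1}\one_X$, and $Y_{j+1}$ is the mean of $\psi(a_{j+1}+t_j)$ over $t_j$. The difference is thus at most the oscillation of $\psi$ on $[a_{j+1},a_{j+1}+2^{j+2})$. The function $\psi$ is an average of the translates $G_{j-1}\one_X(\cdot+\tau)$ with $0\le\tau<2^{j+1}$. Apply Lemma~\ref{lem:grad} to each of the fewer than $2^{j+2}$ unit steps. All the intervals that appear lie in $J_j$, which proves \eqref{eq:inc}.

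Let $\lambda>0$. Call an interval $J\subset I$ \emph{heavy} if $S_J(X)>\lambda|J|$, and let $\Omega$ be the union of the heavy intervals. A minimal cover of $\Omega$ by heavy intervals splits into two disjoint families. Lemma~\ref{lem:pack} therefore gives $|\Omega|\le CS_I(X)/\lambda$, and so
\[
\P(z\in\Omega)\le\frac{C\,S_I(X)}{\lambda m}.
\]
Next consider
\[
Y^*=\sum_{j=0}^{p+1}(Y_j-Y_{j+1})\,\one\{J_j\text{ is not heavy}\}.
\]
Each indicator is determined before $t_j$ is revealed, so the terms are orthogonal. By \eqref{eq:inc}, term $j$ has modulus at most $C\lambda\ell_j/h_\beta(\ell_j)$. Hence $\E(Y^*)^2\le C\lambda^2\Gamma_\beta(m)^2$.

If $z\notin\Omega$, then no $J_j$ is heavy. In that case $Y^*=\one_X(z)-\P(z\in X)$, which has modulus at least $1/3$ by \eqref{eq:bal}. Chebyshev's inequality gives
\[
1\le\frac{C\,S_I(X)}{\lambda m}+C\lambda^2\Gamma_\beta(m)^2 .
\]
Choose $\lambda$ to be a small constant divided by $\Gamma_\beta(m)$. With \eqref{eq:XZ}, we conclude that $S_I(Z)\ge cm/\Gamma_\beta(m)$.

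One of the two terms in \eqref{eq:S} is at least half of $S_I(Z)$. Write it as $E(A,B)$. The bits $u_i$, $i\in A$, and $v_k$, $k\in B$, lie on opposite sides of the cut. Since $|T|=1$ everywhere, we can fix all other bits so that the restriction of $\tilde T$ still has relative error at most $\ve$. This restriction is a matrix of rank at most $r$. The restriction of $T$ equals $M_{A,B}$ up to unimodular row and column factors, because $\Theta$ has degree at most two. Lemma~\ref{lem:basic}(c) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Let $H_{\mu\nu}$ be the irrational entry. In the phase of $T_n$, the product of two distinct bits $(\mu,i)$ and $(\nu,j)$ has coefficient $H_{\mu\nu}2^{i+j-n}$, whether or not $\mu=\nu$. Choose an integer $w$ such that $\beta=2^{-w}H_{\mu\nu}$ satisfies $1/4\le|\beta|\le1/2$. Put $b=|w|+1$ and $m=\lfloor n/3\rfloor$, and take
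\[
u_i=\text{bit }(\mu,\,b+i),\qquad v_k=\text{bit }(\nu,\,n-w-b-k).
\]
For large $n$ these bits are distinct, and Proposition~\ref{prop:key} gives $\log r_n\ge cm/\Gamma_\beta(m)-2$.

If $\beta$ is Diophantine, then $h_\beta(\ell)\ge c\ell$ for all $\ell$. So $\Gamma_\beta(m)=O(\sqrt{\log m})$, which proves (iii).

For any irrational $\beta$, let $q$ be the denominator of one of its convergents. Then $\|q'\beta\|>1/(2q)$ for $1\le q'<q$. With $\ell=\lceil\log(2q)\rceil$ this gives $h_\beta(\ell)\ge\ell-1$. For $m=\ell^2$,
\[
\Gamma_\beta(m)\le\sum_{2^j<\ell}2^j+\sum_{\ell\le2^j\le m}\frac{2^j}{\ell-1}=O(\sqrt m).
\]
There are infinitely many convergents, which proves (ii).
\end{proof}

\section{Sharpness}
\label{sec:sharp}

One might expect every irrational coefficient to force bond dimension $N^c$, as a non-quadratic phase does. This is false, even for Diophantine coefficients. If the binary expansion of $\beta$ is sparse, the bits interact along a sparse graph, and a good ordering follows the geometry of that graph. The graph resembles a planar grid in the first example below and a hypercube in the second. For the latter we imitate the ordering of the hypercube by Hamming weight \cite{Harper}.

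\begin{thm}
\label{thm:sharp}
Let $\Phi(x,y)=\beta xy$.
\begin{enumerate}
\item[(a)] There is an irrational $\beta$ for which $\log r_n(\Phi,1/n)=O(\sqrt{n\log n})$.
\item[(b)] The number $\beta=\sum_{j\ge0}2^{-2^j}$ is Diophantine, and for it $\log r_n(\Phi,1/n)=\Theta(n/\sqrt{\log n})$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\beta=\sum_{d\in\mathcal D}2^{-d}$ for a set $\mathcal D$ of positive integers, so that $T_n(s,t)=e(\beta st/N)$. For $0\le i\le n$, let site $i$ hold bit $i$ of $s$ and bit $n-i$ of $t$, when these exist. The $s$-bit at site $i$ and the $t$-bit at site $k$ are coupled with coefficient $\sum_{d\in\mathcal D}2^{i-k-d}$.

The terms with $d\le i-k$ are integers and can be omitted. Put $b=\lceil\log(2\pi n^3)\rceil$ and drop the terms with $d>i-k+b$, which sum to at most $2^{-b}$. Each entry changes by at most $2\pi n^22^{-b}\le1/n$. In the resulting tensor, two sites interact only if they can be labelled $i,k$ so that
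\begin{equation}
\label{eq:edge}
i-k=d-\tau\quad\text{for some }d\in\mathcal D,\ 1\le\tau\le b .
\end{equation}
Suppose that the sites are ordered so that, at each cut, at most $w$ earlier sites interact with a later site. Then every unfolding has rank at most $2\cdot4^w$, and $\log r_n(\Phi,1/n)\le2w+1$.

For (a), let $\mathcal D=\{d_1,d_2,\ldots\}$ with $d_1=1$ and $d_{j+1}=2^{d_j}$. The expansion of $\beta$ is not eventually periodic, so $\beta$ is irrational. Let $d$ be the largest element of $\mathcal D$ that is at most $n+b$. The smaller elements are at most $b$, so each difference in \eqref{eq:edge} lies within $b$ of $0$ or of $d$. If $d\le\sqrt{n\log n}$, the natural order has $w\le d+b$. Otherwise, sort the sites by their residue modulo $d$. An interaction changes the residue cyclically by at most $b$, so $w\le(2b+1)(n/d+1)$. In both cases $w=O(\sqrt{n\log n})$.

For (b), we first check the Diophantine condition. Given a fraction $p/q$, take the least $j$ with $Q=2^{2^j}\ge4q$, so that $Q\le16q^2$. The partial sum of $\beta$ through index $j$ has denominator exactly $Q$ and lies within $2/Q^2$ of $\beta$. Hence
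\[
|\beta-p/q|\ge\frac1{qQ}-\frac2{Q^2}\ge\frac1{32q^3}.
\]
The lower bound now follows from Theorem~\ref{thm:main}(iii).

For the upper bound, take the least $a$ with $2^a\ge b$, and put $i'=\lfloor i/2^a\rfloor$. Let $\varphi(i)$ be the Hamming weight of the Gray code $i'\oplus\lfloor i'/2\rfloor$. Adding a power of two to an integer flips a contiguous block of its digits, and so changes its Gray code in at most two places. If \eqref{eq:edge} holds with $d=2^j$, then $i'-k'\in\{2^{j-a},2^{j-a}-1\}$ when $j\ge a$, and $|i'-k'|\le1$ when $j<a$. Thus $|\varphi(i)-\varphi(k)|\le4$ for interacting sites.

Let $p$ be the number of binary digits of $\lfloor n/2^a\rfloor$. The Gray code permutes $[0,2^p)$, so each value of $\varphi$ is taken by at most
\[
2^a\binom p{\lfloor p/2\rfloor}=O(n/\sqrt{\log n})
\]
sites. Sort the sites by $\varphi$. At any cut, the earlier sites that interact with later ones take at most five values of $\varphi$. Hence $w=O(n/\sqrt{\log n})$.
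\end{proof}

\section{Connection to the DFT of arbitrary length}
\label{sec:length}

The constant in Proposition~\ref{prop:key} does not depend on $\beta$, so the proposition also applies when $\beta$ is a rational number that varies with $n$. Let $2^{n-1}<L\le2^n$. Pad the matrix $e(-st/L)$, $0\le s,t<L$, with zeros to size $2^n$, and let $R(L)$ be its optimal bond dimension over all layouts of the $2n$ bits, at relative error $1/n$.

\begin{thm}
\label{thm:length}
\begin{enumerate}
\item[(a)] For all but a fraction $o(1)$ of the lengths $L\in(2^{n-1},2^n]$, we have $\log R(L)\ge cn/\sqrt{\log n}$.
\item[(b)] If $b\ge3$ is a fixed integer that is not a power of two, then $\log R(L)\ge c_b\,n/(\log n)^{3/2}$ for all large powers $L$ of $b$.
\end{enumerate}
\end{thm}

\begin{proof}
Set the top bits of $s$ and $t$ to zero. This retains at least a quarter of the squared norm, so the relative error is at most $2/n$. Let $u_i$ be bit $i$ of $s$ and let $v_k$ be bit $n-2-k$ of $t$. Proposition~\ref{prop:key} applies with $m=n-1$ and $\beta=-2^{n-2}/L$, and gives
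\[
\log R(L)\ge cn/\Gamma_\beta(n-1)-2 .
\]

For (a), the values of $\beta$ are at least $2^{-n-2}$ apart. For each $q$, the condition $\|q\beta\|<2^{-\ell}$ confines $\beta$ to at most $q+1$ intervals of length $2^{1-\ell}/q$. For $\ell\le n/2$, the fraction of lengths with $q_\beta(\ell)\le2^{\ell/2}$ is therefore $O(2^{-\ell/2})$. Summing over $\ell$, we find that all but a fraction $o(1)$ of the lengths have $h_\beta(\ell)\ge\ell/2$ whenever $\sqrt{\log n}\le\ell\le n/2$. For these lengths, the terms of $\Gamma_\beta(n-1)^2$ with $2^j<\sqrt{\log n}$ sum to $O(\log n)$, and each other term is $O(1)$. So $\Gamma_\beta(n-1)=O(\sqrt{\log n})$.

For (b) we use the following case of Baker's theory of linear forms in logarithms \cite{Matveev}. Let $\alpha_1,\alpha_2,\alpha_3$ be positive rationals whose numerators and denominators are at most $A_1,A_2,A_3\ge2$, respectively, and let $k_1,k_2,k_3$ be integers of modulus at most $n\ge2$. If $\Lambda=\alpha_1^{k_1}\alpha_2^{k_2}\alpha_3^{k_3}-1$ is nonzero, then
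\[
\log|\Lambda|\ge-C\log A_1\log A_2\log A_3\log n .
\]
Let $L=b^j$, $3\le\ell\le n$ and $q=q_\beta(\ell)$. The integer $p$ nearest to $q|\beta|$ satisfies $1\le p\le q$, and
\[
\Lambda=(q/p)\,2^{n-2}\,b^{-j}-1
\]
has $|\Lambda|<2^{-\ell}$. If $\Lambda=0$, the odd part of $L$ divides $q$, so $h_\beta(\ell)\ge c_bn$. Otherwise the quoted bound gives $h_\beta(\ell)\ge c_b\ell/\log n$. Thus $\Gamma_\beta(n-1)=O((\log n)^{3/2})$, with a constant depending on $b$.
\end{proof}

For example, the DFT of length $10^j$ has bounded numerical rank across each cut between reversed decimal digits, by the extension to qudits in \cite{CL}. By Theorem~\ref{thm:length}(b), no arrangement of its binary digits gives even polynomial bond dimension. The compressibility of the DFT thus depends on an arithmetic match between the length and the radix.

Some quantitative questions remain. We have not optimized the exponent $1/21$ in Theorem~\ref{thm:main}(iv). Our bounds for irrational Hessians need an error that tends to zero with $n$, and we do not know whether they hold at a fixed small error. It would also be interesting to decide whether algebraic irrational coefficients force bond dimension $N^c$. Theorem~\ref{thm:sharp}(b) shows that a proof would have to use more than the Diophantine condition.

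\end{document}
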